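\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Vio}{\mathrm{Violation}_T}

\begin{document}

\title{Constrained Regret Minimization\\ by One Taylor Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constrained Regret Minimization by One Taylor Expansion}
\institute{}
\maketitle

\begin{abstract}
In constrained regret minimization, a learner collects adversarial rewards
while meeting, on average, a constraint that it observes only through noise.
Mahdavi, Yang and Jin showed that their Lagrangian exponentially weighted
average (LEWA) algorithm, run on $K$ actions for $T$ rounds, has expected
regret at most $3\sqrt{T\ln K}$ and expected violation $O(T^{3/4})$. Their
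proof combines a primal regret bound with a dual one and then optimizes over a
dual comparator. We prove the same theorem, for the same algorithm and
parameters, from one Taylor expansion of a function of one variable. The proof
uses no regret bound for either player, no dual comparator and no a priori
bound on the multiplier. The same inequality yields high probability bounds
without any change to the algorithm.
\end{abstract}

\section{Introduction}

A decision maker who acts repeatedly often has an obligation as well as an
objective. A server, for instance, may route requests so as to earn as much as
possible, having promised that a given fraction of them will finish on time.
Revenues can change arbitrarily, and the reliability of each route has to be
learned along the way. Two quantities then measure performance: the
\emph{regret} against the best fixed strategy that keeps the promise, and the
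\emph{violation}, which is the total amount by which the promise is missed.

Mahdavi, Yang and Jin~\cite{MYJ} designed LEWA for this problem. It runs
exponential weights on a Lagrangian and updates the multiplier by a damped
gradient step. Their main result \cite[Theorem~1]{MYJ} bounds both quantities
in expectation, and its proof treats the two updates as two learners, each
with its own regret bound.

It is simpler to follow one number: the logarithm of the total weight plus half
the squared multiplier. In each round, the constraint value obtained by the
learner enters the two summands with opposite signs and cancels to first order.
The damping absorbs the part of the second order term that grows with the
multiplier. What remains bounds the regret plus a sum of squared multipliers,
and the Cauchy--Schwarz inequality turns that sum into a bound on the violation.

In this note we 1) prove the main theorem of~\cite{MYJ} in this way, with
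explicit constants and without quoting any result on online learning or
concentration; 2) give a two-action example showing that the exponent $3/4$
cannot be lowered for LEWA with these parameters; and 3) deduce high probability
bounds for the unmodified algorithm against an adaptive adversary. The first
item does not depend on the other two.

\medskip
\noindent\textbf{Notations.} We keep the symbols of~\cite{MYJ}. Bold letters are
vectors, and $x_i^t$ is coordinate $i$ of $\mathbf{x}_t$. We write $\Delta_K$
for the probability simplex and $[x]_+$ for $\max(x,0)$. Sums over $t$ run from
$1$ to $T$, and sums over $i$ from $1$ to $K$.

\section{Statement of the Problem}

There are $K\ge2$ actions and a threshold $c_0\in[0,1]$. In round $t$ the learner
commits to $\bp_t\in\Delta_K$ and then sees a reward vector $\br_t\in[0,1]^K$ and
a random constraint vector $\bc_t\in[0,1]^K$. We assume that
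\[
\E[\,\bc_t\mid\text{rounds }1,\dots,t-1\,]=\bc
\]
for a fixed unknown vector $\bc$, which covers independent samples with
mean~$\bc$. Call $\bp\in\Delta_K$ \emph{feasible} if $\bp^\top\bc\ge c_0$. Some
feasible $\bp$ must exist for the regret to be defined, but strict feasibility
is not required. Set
\[
\Reg=\max_{\bp\text{ feasible}}\sum_t(\bp-\bp_t)^\top\br_t,
\qquad
\Vio=\Big[\sum_t(c_0-\bp_t^\top\bc)\Big]_+ .
\]
The rewards form an arbitrary fixed sequence until Section~\ref{sec:hp}, where
they may depend on earlier rounds.

\section{Related Works}

Exponential weights and the log-weight potential go back to~\cite{LW,FS}.
Bounding regret by a second order expansion of a potential is the method
of~\cite[Chapter~2]{CL}, and the variance bound that we use for the second
derivative is the one behind Hoeffding's lemma~\cite{H}. Treating a primal-dual
pair as a single iterate is standard for saddle point problems~\cite{NJLS}.

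Online learning under average constraints was studied by Mannor, Tsitsiklis and
Yu~\cite{MTY}. The proof in~\cite{MYJ} has four parts: a regret bound for the
weights, based on Hoeffding's lemma; an induction showing that the multiplier
stays bounded; a regret bound for the multiplier against every $\lambda\ge0$,
following Zinkevich~\cite{Z}; and a maximization of the combined bound
over~$\lambda$. Regret against a dual comparator also drives the analyses of the
related algorithms in~\cite{MJY,JHA,SDK}. We keep two ideas from~\cite{MYJ}: the
damping pays for the second order error of the weights, and the trivial bound
$\Reg\ge-T$ is what limits the violation.

A second line of work treats the multiplier as a queue and bounds the drift of
its square~\cite{N,YNW,WYN}. The quadratic part of our potential comes from
there, as does reading the violation off the dual recursion. The closest
argument of this kind that we know is that of Yu, Bae and Lee~\cite{YBL} for
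constrained Markov decision processes. They pair exponential weights with a
damped dual update, and they telescope it as we do in the first step
of~\eqref{eq:cs}. To bound the multiplier, both \cite{YBL} and the simplex
algorithm of~\cite{WYN} use a separate drift argument, mixing with the uniform
distribution, and Slater's condition or a weakening of it. Sinha and
Vaze~\cite{SV}, for adversarial constraints, and Yu, Lee and Lee~\cite{YLL}, for
stochastic ones, avoid such conditions by combining an exponential Lyapunov
function with the regret bound of adaptive gradient descent. The papers
\cite{YNW,WYN,YBL,SV,YLL} reach violation of order $\sqrt T$ up to logarithms,
but for other algorithms. By Remark~\ref{rem:tight}, LEWA has no such guarantee.

Our tools are therefore known ones, and the contribution is the shorter proof.
In both lines of work the primal and dual steps are estimated separately and the
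estimates are then combined. Here one computation handles both steps, and it
already contains all the control of the multiplier that is needed.

\section{Full Information Constrained Regret Minimization}

The algorithm of~\cite{MYJ} is as follows.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{LEWA}$(\eta,\delta)$. Start from $\bw_1=(1,\dots,1)$ and $\lambda_1=0$.
In round $t$, play $\bp_t=\bw_t/\sum_i w_i^t$, observe $\br_t$ and $\bc_t$, and set
\begin{align*}
w_i^{t+1}&=w_i^t\exp\big(\eta(r_i^t+\lambda_tc_i^t)\big),\\
\lambda_{t+1}&=\big[\lambda_t+\eta(c_0-\bp_t^\top\bc_t-\delta\lambda_t)\big]_+ .
\end{align*}
\end{minipage}}
\end{center}

\noindent Here is their theorem, with the $O(T^{3/4})$ made explicit.

\begin{theorem}\label{thm:main}
With $\eta=\sqrt{4\ln K/(9T)}$ and $\delta=\eta/2$, LEWA satisfies
\[
\E[\Reg]\le3\sqrt{T\ln K}
\qquad\text{and}\qquad
\E[\Vio]\le4\,T^{3/4}(\ln K)^{1/4}.
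\]
\end{theorem}

Both bounds come from one deterministic inequality involving
\[
Q=\tfrac12\lambda_{T+1}^2+\sum_t(\delta\lambda_t)^2 .
\]

\begin{lemma}\label{lem:pot}\textnormal{[Potential Inequality]}
If $0<\eta\le1/4$ and $\delta=\eta/2$, then for every $\bp\in\Delta_K$,
\[
\eta\sum_t(\bp-\bp_t)^\top\br_t+Q
\;\le\;\ln K+\eta^2T+\eta\sum_t\lambda_t(c_0-\bp^\top\bc_t).
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\ln\sum_iw_i^t+\frac12\lambda_t^2$. Fix $t$, write
$\bR=\br_t+\lambda_t\bc_t$ and $h=c_0-\bp_t^\top\bc_t-\delta\lambda_t$, and put
\[
f(s)=\ln\sum_iw_i^te^{sR_i}+\tfrac12(\lambda_t+sh)^2 .
\]
Then $f(0)=\Phi_t$, and $f(\eta)\ge\Phi_{t+1}$ because $x^2\ge[x]_+^2$. In the
first derivative the terms $\lambda_t\bp_t^\top\bc_t$ cancel:
\[
f'(0)=\bp_t^\top\bR+\lambda_th=\bp_t^\top\br_t+\lambda_tc_0-\delta\lambda_t^2 .
\]
The second derivative is $h^2$ plus the variance of $R_i$ when $i$ has
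probability proportional to $w_i^te^{sR_i}$. Every $R_i$ lies within
$(1+\lambda_t)/2$ of the midpoint of $[0,1+\lambda_t]$, and
$|h|\le1+\lambda_t/8$. Hence
\[
f''(s)\le\tfrac14(1+\lambda_t)^2+(1+\lambda_t/8)^2\le2+\tfrac12\lambda_t^2 ,
\]
where the last two expressions differ by
$\frac3{16}(\lambda_t-2)^2+\frac3{64}\lambda_t^2$. Taylor's theorem, with
$\eta=2\delta$, now gives
\[
\Phi_{t+1}-\Phi_t\le\eta(\bp_t^\top\br_t+\lambda_tc_0)+\eta^2-(\delta\lambda_t)^2 .
\]
The lemma follows on summing over $t$, since $\Phi_1=\ln K$ and
\[
\Phi_{T+1}-\tfrac12\lambda_{T+1}^2\ge\max_i\ln w_i^{T+1}
\ge\eta\sum_t\bp^\top(\br_t+\lambda_t\bc_t).
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $\eta>1/4$, then $\ln K>9T/64$, so both bounds exceed $T$ and hold trivially.
Let $\eta\le1/4$ and fix a feasible $\bp$. As $\lambda_t\ge0$ is determined before
round~$t$, the last sum in Lemma~\ref{lem:pot} has nonpositive expectation. Since
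$\ln K=\frac94\eta^2T$,
\begin{equation}\label{eq:mean}
\eta\,\E\Big[\sum_t(\bp-\bp_t)^\top\br_t\Big]+\E[Q]\le\tfrac{13}4\eta^2T .
\end{equation}

\emph{Regret.} Drop $Q\ge0$ and take the best feasible $\bp$. This gives
$\E[\Reg]\le\frac{13}4\eta T=\frac{13}6\sqrt{T\ln K}$.

\emph{Violation.} The sum in~\eqref{eq:mean} is at least $-T$, so
$\E[Q]\le\eta T+\frac{13}4\eta^2T\le2\eta T$. Because $[x]_+\ge x$, the dual update
gives $c_0-\bp_t^\top\bc_t\le(\lambda_{t+1}-\lambda_t)/\eta+\delta\lambda_t$. Sum
this, apply Cauchy--Schwarz, and use $2/\eta^2=9T/(2\ln K)\le7T$:
\begin{equation}\label{eq:cs}
\sum_t(c_0-\bp_t^\top\bc_t)
\le\frac{\lambda_{T+1}}\eta+\sum_t\delta\lambda_t
\le\sqrt{(2/\eta^2+T)\,Q}\le\sqrt{8TQ}.
\end{equation}
Thus $\Vio\le\sqrt{8TQ}+[M]_+$, where $M=\sum_t\bp_t^\top(\bc_t-\bc)$. The terms
of $M$ are martingale differences of variance at most $1/4$, so $\E[M^2]\le T/4$.
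Therefore
\[
\E[\Vio]\le\sqrt{8T\,\E[Q]}+\sqrt{\E[M^2]}
\le4T\sqrt\eta+\tfrac12\sqrt T\le4\,T^{3/4}(\ln K)^{1/4},
\]
because $4\sqrt{2/3}+\frac12(\ln2)^{-1/4}<4$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} has the positive part inside the expectation.
In~\cite{MYJ} the dual comparator is optimized after expectations are taken,
which as written bounds only the positive part of the expectation. To reach the
stronger form, that proof can optimize first, and it then also needs an estimate
such as our bound on $M$.
\end{remark}

\begin{remark}\label{rem:tight}
No analysis of LEWA with these parameters can lower the exponent $3/4$ uniformly
over instances. Take $K=2$, $T\ge4$ and $\gamma=(\eta T)^{-1/2}\le1$. Let
$\br_t=(1,0)$, $\bc_t=\bc=(0,\gamma)$ and $c_0=\gamma$. The multiplier grows by at
most $\eta\gamma$ per round, so $\lambda_t\gamma\le\eta T\gamma^2=1$. Hence
$w_1^t\ge w_2^t$ throughout, and
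$\Vio=\gamma\sum_tp_1^t\ge\gamma T/2\ge T^{3/4}/2$.
\end{remark}

\subsection{A High Probability Bound}\label{sec:hp}

For their high probability result, Mahdavi, Yang and Jin change the algorithm:
they average the constraint samples and add a confidence term
\cite[Theorem~2]{MYJ}. Lemma~\ref{lem:pot} makes this unnecessary, because $Q$
also absorbs the noise. The idea of letting the dual regularizer offset a
supermartingale bound appears in~\cite{YLL}, where the regularizer is enlarged
for that purpose.

In this subsection only, we use Hoeffding's lemma~\cite{H}: if $X$ has mean zero
and takes values in an interval of length $b$, then $\E[e^X]\le e^{b^2/8}$.

\begin{theorem}\label{thm:hp}
Run LEWA with the parameters of Theorem~\ref{thm:main}, and allow $\br_t$ to
depend on earlier rounds. Both bounds of Theorem~\ref{thm:main} still hold, with
the maximum in $\Reg$ inside the expectation. Moreover, for $\epsilon\in(0,1)$ and
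$\ell=\ln(2/\epsilon)$, with probability at least $1-\epsilon$,
\begin{align*}
\Reg&\le4\sqrt{T\ln K}+2\ell\sqrt T\quad\text{and}\\
\Vio&\le6\,T^{3/4}(\ln K)^{1/4}+5\sqrt{T\ell}.
\end{align*}
\end{theorem}

\begin{proof}
As before we may assume $\eta\le1/4$. The proof of the expected violation bound
used an arbitrary fixed feasible $\bp$ and applies unchanged. Let
$N_i=\eta\sum_t\lambda_t(c_i-c_i^t)$ and $N=\max_iN_i$. Every feasible $\bp$ has
$c_0\le\bp^\top\bc$, so Lemma~\ref{lem:pot} gives
\begin{equation}\label{eq:path}
\eta\,\Reg+Q\le\ln K+\eta^2T+N .
\end{equation}
Let $\theta>0$. Given the earlier rounds, the mean of
$\exp(\theta\eta\lambda_t(c_i-c_i^t))$ is at most
$\exp(\theta^2(\delta\lambda_t)^2/2)$ by Hoeffding's lemma. Iterating over $t$ and
using $Q\ge\sum_t(\delta\lambda_t)^2$ gives
$\E[\exp(\theta N_i-\theta^2Q/2)]\le1$. Summing over $i$,
\[
\E\big[\exp(\theta N-\theta^2Q/2)\big]\le K .
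\]
With $\theta=2$, Jensen's inequality gives $\E[N-Q]\le\frac12\ln K$. By
\eqref{eq:path},
\[
\E[\Reg]\le\frac{3\ln K}{2\eta}+\eta T=\tfrac{35}{12}\sqrt{T\ln K}.
\]
With $\theta=1$, Markov's inequality gives $N\le Q/2+\ln K+\ell$ with probability
at least $1-\epsilon/2$. On that event \eqref{eq:path} yields
$\eta\,\Reg+Q/2\le\frac{11}2\eta^2T+\ell$. Since $Q\ge0$ and $\Reg\ge-T$,
\[
\Reg\le\tfrac{11}3\sqrt{T\ln K}+\tfrac32\ell\sqrt{T/\ln K}
\qquad\text{and}\qquad Q\le5\eta T+2\ell .
\]
Hoeffding's lemma likewise gives $\E[e^{\theta M}]\le e^{\theta^2T/8}$. Taking
$\theta=\sqrt{8\ell/T}$ shows that $M\le\sqrt{T\ell/2}$ with probability at least
$1-\epsilon/2$. When both events occur,
\[
\Vio\le\sqrt{8TQ}+[M]_+\le T\sqrt{40\eta}+4\sqrt{T\ell}+\sqrt{T\ell/2}.
\]
Substituting $\eta$ and rounding up the constants finishes the proof. \qed
\end{proof}

\section{Conclusions and Future Works}

The main theorem of~\cite{MYJ} follows from one Taylor expansion, the
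Cauchy--Schwarz inequality and a variance computation. The same expansion gives
high probability bounds for LEWA as it stands. We have not treated the bandit
results of~\cite{MYJ}. There the importance weighted estimates have a large
range, so the variance in $f''$ would have to be bounded by second moments. It
is also natural to ask whether the $\widetilde O(\sqrt T)$ violation bound
of~\cite{YLL} can be reached by an equally short argument.

\begin{thebibliography}{99}

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{FS} Y. Freund and R. E. Schapire.
A decision-theoretic generalization of on-line learning and an application to
boosting. \emph{J. Comput. Syst. Sci.} 55:119--139, 1997.

\bibitem{H} W. Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

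\bibitem{JHA} R. Jenatton, J. Huang and C. Archambeau.
Adaptive algorithms for online convex optimization with long-term constraints.
In \emph{ICML}, 2016. arXiv:1512.07422.

\bibitem{LW} N. Littlestone and M. K. Warmuth.
The weighted majority algorithm. \emph{Inf. Comput.} 108:212--261, 1994.

\bibitem{MJY} M. Mahdavi, R. Jin and T. Yang.
Trading regret for efficiency: online convex optimization with long term
constraints. \emph{J. Mach. Learn. Res.} 13:2503--2528, 2012.

\bibitem{MYJ} M. Mahdavi, T. Yang and R. Jin.
Efficient constrained regret minimization. arXiv:1205.2265, 2012.

\bibitem{MTY} S. Mannor, J. N. Tsitsiklis and J. Y. Yu.
Online learning with sample path constraints.
\emph{J. Mach. Learn. Res.} 10:569--590, 2009.

\bibitem{N} M. J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and
Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro.
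Robust stochastic approximation approach to stochastic programming.
\emph{SIAM J. Optim.} 19:1574--1609, 2009.

\bibitem{SV} A. Sinha and R. Vaze.
Optimal algorithms for online convex optimization with adversarial constraints.
In \emph{NeurIPS}, 2024. arXiv:2310.18955.

\bibitem{SDK} W. Sun, D. Dey and A. Kapoor.
Safety-aware algorithms for adversarial contextual bandit.
In \emph{ICML}, PMLR 70:3280--3288, 2017.

\bibitem{WYN} X. Wei, H. Yu and M. J. Neely.
Online primal-dual mirror descent under stochastic constraints.
arXiv:1908.00305, 2019.

\bibitem{YNW} H. Yu, M. J. Neely and X. Wei.
Online convex optimization with stochastic constraints.
In \emph{NIPS}, 2017. arXiv:1708.03741.

\bibitem{YBL} K. Yu, S. Bae and D. Lee.
Near-optimal primal-dual algorithm for learning linear mixture CMDPs with
adversarial rewards. arXiv:2603.27884, 2026.

\bibitem{YLL} K. Yu, J. Lee and D. Lee.
Constrained online convex optimization without Slater's condition.
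arXiv:2606.31480, 2026.

\bibitem{Z} M. Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
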